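# Inference of Permutation Automata in Nearly Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a faster procedure for inferring a permutation automaton from one continuous experiment, with no reset and no teacher. Suppose the automaton has $k$ basic actions, a set $P$ of predicates, and diversity at most $D$. Our procedure errs with probability at most $\delta$ and runs in expected time
$$O\bigl(kD^3\log^3 D\,\log(2k)+k|P|D^2\log^2 D\,\log(1/\delta)\bigr).$$
The original diversity-based procedure of Rivest and Schapire has a bound of degree seven in $D$, and their later procedure based on homing sequences has a bound of degree four.

We also prove a lower bound. It shows that, for one predicate, every $k\ge2$, and $2^{-kD}\le\delta\le2^{-D}$, our running time is optimal up to a factor polylogarithmic in $kD$.

**Key Words and Phrases:** Diversity, finite automata, homing sequences, inductive inference, permutation automata, random walks

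## 1. Introduction

We study a learner that must build an exact model of an unknown finite environment by acting in it and observing the results. Each action permutes the states. The learner cannot reset the environment and is not told how to undo an action.

Rivest and Schapire [1994] measured this problem by the *diversity* of the environment, which may be exponentially smaller than the number of states. Their main result, Theorem 11, infers an environment with $k$ actions and diversity at most $D$, with error probability $\delta$, in time
$$O\bigl(k^2D^7\log(kD/\delta)\log D\bigr).$$
They subsequently lowered the exponent of $D$ to four [Rivest and Schapire 1993].

We lower the exponent to three, with a nearly linear dependence on $k$. We also separate the cost of inference from the cost of confidence. With one predicate, each further bit of confidence costs only about $kD^2$ steps. An error probability of $2^{-D}$ is therefore reached in nearly cubic expected time, and we show that at this error probability no smaller exponent is possible.

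Section 3 contains the definitions and two probabilistic tools. In Section 4, we give a procedure that succeeds with constant probability. In Section 5, we show how to check its answer quickly, deduce the main theorem (Theorem 3), and prove the lower bound (Theorem 4).

## 2. Previous Work

Angluin [1987] showed how to learn any finite automaton in polynomial time, given a reset and a source of counterexamples. Rivest and Schapire [1994] dispensed with both for permutation automata. In Section 5 of the same paper, they treated automata whose state variables are all visible, using planned experiments to refine partitions of the variables.

The closest work is Rivest and Schapire [1993], which combines such planning with a random *diversity-based homing sequence*. They report an improvement over their first bound by a factor of roughly $D^3/\log D$. We know of no better published bound for this problem. Our complete scans are essentially their homing sequences, and Sections 4.1 and 4.2 adapt their refinement method. The savings come from a sharper analysis of random scans, from shortening the scan before the individual actions are learned, and from the check in Section 5.

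Several of our tools are borrowed. Lemma 1 is a hitting-time estimate in the tradition of Aleliunas et al. [1979], proved by an energy argument of the kind used by Fill [1991]. Lemma 2 is due to Babai et al. [1995]. The halving step in Lemma 4 is familiar from the theory of teaching sets; see Doliwa et al. [2014]. Lemma 6 uses the maximal-inequality arguments of Ottaviani and of Hoffmann-Jørgensen [1974]. Randomized checking of a machine against a specification, with cost measured in the number of states, was studied by Yannakakis and Lee [1995].

Our lower bound uses the switchable edges of Borodin et al. [1992]. We place them behind a corridor modeled on the Schreier graphs of the groups of Grigorchuk [1984].

## 3. Environments and Scans

### 3.1 Definitions

An *environment* has a finite set of states, a set $B$ of $k$ *basic actions* (or *letters*), and a set $P$ of binary *predicates*. Each letter permutes the states. As in Rivest and Schapire [1994], we assume that the environment is reduced and strongly connected, and that no two predicates agree in every state.

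A *test* is a word over $B$ followed by a predicate. Two tests are *equivalent* if they have the same outcome from every state. Let $V$ be the set of equivalence classes, which we call *vertices*. The *diversity* is $|V|$. We regard $P$ as a subset of $V$.

The learner is given $B$, $P$, a bound $D\ge\max(2,|V|)$, and $0<\delta\le1/2$. We use a unit-cost random-access machine. Executing a letter, sensing a predicate, and drawing a random integer each take one step. Logarithms are to base two.

### 3.2 Tokens and Models

For each letter $b$, the map $[t]\mapsto[bt]$ is a permutation of $V$ [Rivest and Schapire 1994, Section 4.4]. Write $v\mapsto v\cdot b$ for its inverse. These permutations form the *update graph*. We extend the notation to words, to subsets of $V$, and coordinatewise to pairs.

We identify a state with the set $X\subseteq V$ of tests that are true in it. Executing $w$ changes the state to $X\cdot w$. One may picture a *token* on each vertex, carrying a fixed truth value. The word $w$ moves the token at $v$ to $v\cdot w$, and sensing $p$ reads the token currently at $p$.

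A set *separates* two vertices if it contains exactly one of them. The definitions and strong connectivity give two facts.

- **(A)** Every orbit in $V$ contains a predicate.
- **(B)** For every state $X$ and all $u\ne v$, some $X\cdot w$ separates $u$ and $v$.

A *model* consists of a set $V'$ of at most $D$ vertices, a permutation of $V'$ for each letter, a vertex $p'$ for each predicate $p$, and a current state $X'\subseteq V'$ satisfying (B). It is *perfect* if, with $X$ the current state of the environment,
$$p'\in X'\cdot w\iff p\in X\cdot w\qquad\text{for all } p \text{ and } w.$$

### 3.3 Random Walks and Scans

Suppose the letters act by permutations on a finite set $U$. For $f:U\to\mathbb R$, define $f\cdot w$ by $(f\cdot w)(u\cdot w)=f(u)$. Norms are Euclidean.

Let $\Lambda$ be a finite multiset of words. A *$\Lambda$-step* does nothing with probability $1/2$, and otherwise applies a uniformly random $w\in\Lambda$. Put
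$$T_\Lambda f=\tfrac12\bigl(f+\mathbb E_{w\in\Lambda}\,f\cdot w\bigr),\qquad I_\Lambda(f)=\mathbb E_{w\in\Lambda}\|f\cdot w-f\|^2 .$$
Convexity and the parallelogram law give
$$\|T_\Lambda f\|^2\le\|f\|^2-\tfrac14 I_\Lambda(f).\tag{1}$$
If $u'$ can be reached from $u$ by at most $D$ letters, then the Cauchy–Schwarz inequality along a shortest path gives
$$(f(u)-f(u'))^2\le kD\,I_B(f).\tag{2}$$

A *scan* is a sequence of instructions, each of which executes a letter or senses a predicate. We require it to begin by sensing every predicate. It is *complete* if it reads every token at least once. Completeness does not depend on the state.

**LEMMA 1.** *One can generate a random scan of length $O(kD^2\log D)$ that is complete with probability at least $9/10$.*

**PROOF.** After the required opening, repeat the following round: sense a uniformly random predicate, and then take a $B$-step. Let $f_j(v)$ be the probability that the token at $v$ after $j$ rounds was read in none of them. Then $f_{j+1}=T_Bg$, where $g$ is $f_j$ with its values on $P$ multiplied by $1-1/|P|$. Put
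$$L=\frac1D\sum_{p\in P}g(p)^2+\frac14I_B(g).$$
Since $|P|\le D$, inequality (1) gives $\|f_{j+1}\|^2\le\|f_j\|^2-L$.

By (A) and (2), each $v$ satisfies $g(v)^2\le2g(p)^2+2kD\,I_B(g)$ for some $p\in P$. Summing over $v$, we get $\|f_{j+1}\|^2\le\|g\|^2\le8kD^2L$. Therefore
$$\|f_{j+1}\|^2\le\Bigl(1+\frac1{8kD^2}\Bigr)^{-1}\|f_j\|^2 .$$
We have $\|f_0\|^2\le D$, and the expected number of unread tokens is at most $\sqrt D\,\|f_j\|$. This falls below $1/10$ after $O(kD^2\log D)$ rounds. □

### 3.4 Random Subproducts

A *random subproduct* of a set $K\subseteq B$ is formed by listing $K$ in a fixed order and keeping each letter independently with probability $1/2$.

**LEMMA 2** [Babai et al. 1995]. *With probability at least $9/10$, a set of $O(\log D)$ independent random subproducts of $K$ has the same orbits on $V\times V$ as $K$.*

**PROOF.** Call an orbit $Z$ of the subproducts drawn so far *unfinished* if some letter of $K$ fails to preserve it. Let $b$ be the last such letter. In the next subproduct, fix every choice except that for $b$. The two possible words are $ww'$ and $wbw'$, where $w'$ preserves $Z$. If both preserved $Z$, then so would $b$.

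Thus, with probability at least $1/2$, $Z$ merges with another unfinished orbit. Each draw multiplies the expected number of unfinished orbits by at most $3/4$, and there are at most $D^2$ initially. □

We call a set $\Gamma$ of words *ample* if it has the same orbits on $V\times V$ as $B$. It then has the same orbits on $V$ as well. Moreover, (B) holds with $w$ a product of members of $\Gamma$, because whether $X\cdot w$ separates $u$ and $v$ depends only on which pair $w$ moves to $(u,v)$.

## 4. The Inference Procedure

In Sections 4.1–4.3, we fix a complete scan $h$ and an ample set $\Gamma$ of $r\ge1$ words, each of length at most $\ell$, where $\ell\ge1$. We write
$$c(h,\Gamma)=|h|+\ell D+rD^2 .$$

### 4.1 Observing the State

The $i$th sensing instruction of $h$ reads the token that started at some vertex $\varphi(i)$. Executing $h$ from state $X$ therefore reveals $\varphi^{-1}(X)$. Since $\varphi$ is onto, this encoding of $X$ is one-to-one and respects Boolean operations. The learner can thus compute with observed states without knowing $\varphi$.

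To do so efficiently, it groups the sensing instructions that have agreed in every execution so far. There are at most $D$ groups, and they are updated in time $O(|h|)$ per execution. Every set used below is a Boolean combination of observed states, so it can be stored with one bit per group.

A *table* for a word $w$ is a partition of $V$ together with the image under $w$ of each block. We store it as two arrays of block labels indexed by the groups, copying labels when a group splits. Initially the only block is $V$.

The table *covers* $X$ if $X$ is a union of blocks. In that case $X\cdot w$ can be computed in time $O(D)$. If $X$ is not covered and we learn $X\cdot w$, we *refine* the table by splitting the blocks along $X$ and their images along $X\cdot w$. A table can be refined fewer than $D$ times.

We keep a table for the word executed by $h$, and use it in the following subroutine.

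> **LOOK.** Execute $h$, and let $X$ be the state that was read. While the table for $h$ does not cover $X$, execute $h$ again to read $X\cdot h$, refine the table, and replace $X$ by $X\cdot h$. Finally, compute $X\cdot h$ from the table.

LOOK determines both the state in which it was called and the state in which it ends. Each call executes $h$ once, apart from fewer than $D$ extra executions over all calls.

After an initial LOOK, the current state is known. To *probe* with a word $w$ from a known state $X$ is to execute $w$ and then LOOK. A probe reveals $X\cdot w$ and leaves the current state known.

### 4.2 Inferring Permutations

**LEMMA 3.** *The vertices, the locations of the predicates, and the permutations of all members of $\Gamma$ can be determined in time $O(rD\,c(h,\Gamma))$. Afterward, the permutation of any given letter can be determined in time $O(D\,c(h,\Gamma))$. In both cases the final state is known.*

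**PROOF.** Keep a table for each $\gamma\in\Gamma$. From the current state $X$, perform the following search without executing anything.

Maintain a list of states, initially just $X$, and the partition of $V$ that they generate. Process the listed states $Y$ in order. If some table fails to cover $Y$, stop. Otherwise compute each $Y\cdot\gamma$, and append it to the list if it strictly refines the partition.

At most $D$ states are listed. Each has the form $X\cdot a$, where $a$ is a known product of fewer than $D$ members of $\Gamma$. The search takes time $O(rD^2)$.

If the search stops because the table for $\gamma$ does not cover $X\cdot a$, execute $a$, probe with $\gamma$, refine that table, and search again. This happens at most $rD$ times, at a cost of $O(c(h,\Gamma))$ each time.

Eventually a search runs to completion. The Boolean algebra generated by its list is then mapped into itself by every $\gamma$. Since $\Gamma$ is ample, (B) shows that the list separates all vertices. Every table covers every listed state, so every block is a single vertex. Hence the tables give the permutations, and the groups of sensing instructions are exactly the vertices. The opening instructions of $h$ locate the predicates.

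For a further letter $b$, repeat the argument with $\Gamma\cup\{b\}$. Only the table for $b$ can be refined. □

### 4.3 Following One Token

Learning a whole permutation takes up to $D$ probes. We next show that a single one of its values can be found with far fewer. Assume that the permutations of $\Gamma$ are known.

**LEMMA 4.** *Given a state $X$ and a vertex $v$, one can compute in time $O(rD^2)$ a nonempty set $A$ of at most $\log D$ words with the following property. Every other vertex in the orbit of $v$ is separated from $v$ by $X\cdot a$ for some $a\in A$. Each word in $A$ is a product of fewer than $2D$ members of $\Gamma$.*

**PROOF.** If the orbit is $\{v\}$, take the empty word. Otherwise compute the list in the proof of Lemma 3, and let $C$ be the orbit of $v$. Pass once through the list. Whenever a listed state $X\cdot a$ splits $C$, record $a$ and replace $C$ by the smaller part.

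At most $\log D$ words are recorded. No listed state splits the final $C$, so $C=\{z\}$ for some $z$. The recorded states separate $z$ from the rest of its orbit. Find a product of fewer than $D$ members of $\Gamma$ that moves $z$ to $v$, and append it to every recorded word. □

We cannot try all the words of $A$ in turn, because a probe does not return us to $X$. Instead we recompute $A$ before each probe.

**LEMMA 5.** *Let $w$ be a word of length at most $\ell$.*

1. *For any given $v$, one can find $v\cdot w$ in time $O(c(h,\Gamma)\log^2D)$.*
2. *Suppose we are given $Z\subseteq V\times V$ and $z\notin Z$ with $z\cdot w\in Z$. In time $O(c(h,\Gamma)\log^2D\,\log(2\ell))$, one can find a letter $b$ and a pair $z'\notin Z$ with $z'\cdot b\in Z$, together with the pair $z'\cdot b$.*

**PROOF.** For the first part, maintain a subset $C$ of the orbit of $v$ such that $v\in C$ and $C\cdot w$ is known. Initially $C$ is the whole orbit, which is its own image.

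Apply Lemma 4 to the current state $X$. For some $a\in A$, the state $Y=X\cdot a$ separates $v$ from at least $(|C|-1)/\log D$ members of $C$. Execute $a$ and probe with $w$ to learn $Y\cdot w$. Replace $C$ by whichever of $C\cap Y$ and $C\setminus Y$ contains $v$, and update its image accordingly. Each probe multiplies $|C|-1$ by at most $1-1/\log D$. After $O(\log^2D)$ probes, $C=\{v\}$.

For the second part, maintain two prefixes of $w$. The shorter takes $z$ to a pair outside $Z$, and the longer takes it to a pair in $Z$. Bisect the interval between them, applying the first part to both coordinates of $z$, until they differ by one letter. □

### 4.4 The Four Stages

Learning every letter with the scan of Lemma 1 would cost about $k^2D^3$. We therefore use that scan only to construct a shorter one, whose length does not depend on $k$. We then shorten the members of $\Gamma$ as well.

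**THEOREM 1.** *There is a procedure that runs in time $O(kD^3\log^3D\,\log(2k))$ and outputs either a model or a report of failure. From any starting state, it outputs a perfect model with probability at least $3/5$.*

**PROOF.** We describe the procedure on the assumption that its four random choices succeed.

*Stage 1: Learn a few long words.* Draw a scan $h_0$ by Lemma 1. Draw an ample set $\Gamma_0$ by Lemma 2 with $K=B$, so that $r=O(\log D)$ and $\ell=k$. Apply Lemma 3. Since $c(h_0,\Gamma_0)=O(kD^2\log D)$, this takes time $O(kD^3\log^2D)$.

*Stage 2: Shorten the scan.* A *route* for a vertex is a word that moves it to a predicate. Let $W$ be the set of vertices that have been given routes. Initially $W=P$, with empty routes.

While $W\ne V$, fact (A) and ampleness provide $v\notin W$ and $\gamma\in\Gamma_0$ with $v\cdot\gamma\in W$. Apply Lemma 5(2) to $\gamma$, the pair $(v,v)$, and the set $\{(u,u):u\in W\}$. We obtain $u\notin W$ and a letter $b$ with $u\cdot b\in W$. Add $u$ to $W$, taking as its route $b$ followed by the route of $u\cdot b$. All routes have length less than $D$. The total time is $O(kD^3\log^3D\,\log(2k))$.

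Now form a scan $h_1$. After the required opening, it consists of $\lceil D\ln(10D)\rceil$ independent pieces. Each piece executes the route of a uniformly random vertex and senses the predicate at its end. Wherever a given token is when a piece begins, that piece reads it with probability at least $1/D$. Hence $h_1$ is complete with probability at least $9/10$. Its length is $O(D^2\log D)$.

*Stage 3: Find a small ample set of letters.* Apply Lemma 3 afresh with $h_1$ and $\Gamma_0$, and use only $h_1$ from now on. We have $c(h_1,\Gamma_0)=O(D^2\log D+kD)$, so the bound for Stage 1 covers this step.

Start with $K=\emptyset$. Suppose some orbit $Z$ of $K$ on $V\times V$ is not preserved by some $\gamma\in\Gamma_0$. Then $\gamma$ moves a pair from outside $Z$ into $Z$, so Lemma 5(2) finds a letter $b$ that does not preserve $Z$. Learn $b$ by Lemma 3, add it to $K$, and repeat. When no such orbit remains, $K$ is ample.

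Each new letter lies outside the permutation group generated by the earlier ones, so it at least doubles the order of that group. Thus $|K|\le\min(k,D\log D)$, and
$$|K|\,c(h_1,\Gamma_0)=O(kD^2\log D).$$
Updating and examining the orbits takes time $O(D^2\log D)$ per round. The loop therefore takes time $O\bigl(kD^2\log D\,(D+\log^2D\,\log(2k))\bigr)$.

*Stage 4: Learn all the letters.* Draw $\Gamma_1$ from $K$ by Lemma 2. This set is ample, and its permutations are computed from those of $K$. Its words have length at most $D\log D$, so $c(h_1,\Gamma_1)=O(D^2\log D)$. By the second part of Lemma 3, all $k$ letters can be learned in time $O(kD^3\log D)$. Output the update graph and the current state.

Each of $h_0,\Gamma_0,h_1,\Gamma_1$ fails with probability at most $1/10$, given that the earlier choices succeeded. To handle failures, we halt the procedure if it exceeds its time bound or cannot carry out a step. We also report failure if the output is not a model. Condition (B) for the output is tested in time $O(kD^2)$ by the search of Lemma 3 with $\Gamma=B$. □

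**COROLLARY 1.** *A perfect model can be found with probability at least $1-\delta$ in worst-case time $O(kD^3\log^3D\,\log(2k)\log(1/\delta))$.*

**PROOF.** Run the procedure $O(\log(1/\delta))$ times. Number the vertices of each output graph by breadth-first search from the predicates, so that correct graphs become identical. By the Chernoff bound, a majority of the runs give the correct graph with probability at least $1-\delta$. Given that graph, we find the current state by moving each token in turn to a predicate, which takes time $O(kD+D^3)$. □

## 5. Checking a Model

Corollary 1 pays for a whole inference for each bit of confidence. We now show that a model can be checked by random walks of only about $kD^2$ letters.

There are two difficulties. First, simulating the model costs $D$ operations per letter. We avoid this cost by building all walks from a library of words whose permutations are computed once. Second, a wrong model may confuse two tokens that happen to carry the same value. We use Lemma 4 to expose such confusions.

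### 5.1 A Library of Random Words

Suppose the letters act by permutations on a finite set $U$. Call $S\subseteq U$ *small* if $|S|\le D$ and $S$ contains no whole orbit.

Let $m=2kD$. A *random segment* is the word formed by $J$ independent $B$-steps, where $J$ is uniform on $\{0,\dots,2m-1\}$. Put $\sigma=1/(72\sqrt D)$.

**LEMMA 6.** *If $f$ is a unit vector supported on a small set and $w$ is a random segment, then $\Pr(\|f\cdot w-f\|>\sigma)>1/20$.*

**PROOF.** Let $w_1,w_2,\dots$ be independent $B$-steps, and put
$$\Delta_{i,j}=\|f\cdot w_{i+1}\cdots w_j-f\| .$$
Words act as isometries. Hence, for $i\le j\le l$, each of $\Delta_{i,j},\Delta_{j,l},\Delta_{i,l}$ is at most the sum of the other two.

Suppose that $\Pr(\Delta_{0,J}>\sigma)\le1/20$. We first bound the second moment of $M=\max_{j\le m}\Delta_{0,j}$.

Fix $j\le m$, and let $J'$ be independent and uniform on $\{0,\dots,m-1\}$. Each of $\Delta_{0,j+J'}$ and $\Delta_{j,j+J'}$ exceeds $\sigma$ with probability at most $1/10$. Therefore
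$$\Pr(\Delta_{0,j}>2\sigma)\le1/5\qquad(j\le m).$$
Condition on $j\le m$ being the first index with $\Delta_{0,j}>4\sigma$. With probability at least $4/5$ we have $\Delta_{j,m}\le2\sigma$, and then $\Delta_{0,m}>2\sigma$. It follows that $\Pr(M>4\sigma)\le1/4$.

A given letter $b$ occurs in the first $m$ steps with probability at least $1-e^{-D}>1/4$. It thus occurs in some outcome with $M\le4\sigma$, which implies $\|f\cdot b-f\|\le8\sigma$.

Set $t_0=0$, and let $t_{i+1}$ be the first $j>t_i$ with $\Delta_{t_i,j}>4\sigma$. Then $\Delta_{t_i,t_{i+1}}\le12\sigma$. By independence of the steps, $\Pr(t_i\le m)\le4^{-i}$. Hence $\Pr(M>12\sigma i)\le4^{-i}$, and
$$\mathbb E M^2\le(12\sigma)^2\sum_{i\ge0}(2i+1)4^{-i}=320\sigma^2\le\frac1{16D}.$$

Now let $f_j=T_B^jf=\mathbb E\,f\cdot w_1\cdots w_j$. For $j\le m$, we have $\|f_j-f\|\le1/(4\sqrt D)$. Also $\|f_m\|\ge\langle f_m,f\rangle=1-\frac12\mathbb E\Delta_{0,m}^2$, so
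$$\|f_m\|^2\ge1-\frac1{16D}.\tag{3}$$

Some $u$ has $|f(u)|\ge1/\sqrt D$. Since the support is small, a point $u'$ with $f(u')=0$ can be reached from $u$ by at most $D$ letters. For every $j\le m$, we then have $|f_j(u)-f_j(u')|\ge1/(2\sqrt D)$, and (2) gives $I_B(f_j)\ge1/(4kD^2)$. By (1),
$$\|f_m\|^2\le1-\frac m{16kD^2}=1-\frac1{8D}.$$
This contradicts (3). □

**LEMMA 7.** *There are $R=O(D\log D+\log(1/\delta))$ and $\tau=O(D\log D)$ with the following property. Let $|U|\le2D^2$, and let $\Lambda$ consist of $R$ independent random segments. With probability at least $1-\delta/4$, the library $\Lambda$ is **good**: for every small $S$ and every starting point in $S$, a walk of $\tau$ $\Lambda$-steps leaves $S$ with probability at least $9/10$.*

**PROOF.** There are at most $(2D^2+1)^D$ small sets. The unit vectors supported on each have a $(\sigma/4)$-net of size at most $(1+8/\sigma)^D$. These nets contain $2^{O(D\log D)}$ vectors in all.

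Fix a net vector. By Lemma 6 and the Chernoff bound, at least $R/40$ members of $\Lambda$ move it by more than $\sigma$, except with probability $e^{-R/160}$. Choose $R$ so that this holds for all net vectors with probability at least $1-\delta/4$.

In that event, every unit vector supported on a small set is moved by more than $\sigma/2$ by at least $R/40$ members. Thus $I_\Lambda(f)\ge\sigma^2\|f\|^2/160$ for every $f$ with small support.

Consider the subprobability distribution of a walk that is discarded when it leaves $S$. By (1), each step multiplies its squared norm by at most $1-\sigma^2/640$. The walk survives $\tau$ steps with probability at most $\sqrt D\,(1-\sigma^2/640)^{\tau/2}$. This is at most $1/10$ for a suitable $\tau=O(D\log D)$. □

### 5.2 The Check

Given a model, draw a library $\Lambda$ and compute the permutation of $V'$ induced by each of its words. For each predicate $p$, perform $\lceil\frac{10}3\log D\cdot\ln(4/\delta)\rceil$ trials of the following form, keeping the model's state up to date throughout.

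1. Apply Lemma 4 to the model, with $\Gamma=B$ and $v=p'$. Execute a uniformly random word from the resulting set $A$.
2. Take $2\tau$ independent $\Lambda$-steps. Sense $p$ before the first step and after each step.

Reject the model if any sensation differs from its prediction. Otherwise accept it. Lemma 4 applies here because it is a computation on the model alone, and the model satisfies (B).

**THEOREM 2.** *The check always accepts a perfect model, and accepts any other model with probability at most $\delta/2$. It runs in time*
$$O\bigl(kD^3\log D+k|P|D^2\log^2D\,\log(1/\delta)\bigr).$$

**PROOF.** Preparing the library takes time $O(RkD^2)$. Step 1 takes time $O(kD^2)$. Each $\Lambda$-step takes time $O(kD)$ to execute and $O(D)$ to simulate. This gives the time bound. A perfect model is clearly accepted.

Let $U$ be the disjoint union of $V$ and $V\times V'$. By Lemma 7, $\Lambda$ is good for $U$ except with probability $\delta/4$. Assume that it is good.

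Let $O_p\subseteq V\times V'$ be the orbit of $(p,p')$. The model is perfect exactly when, for every $p$, the two tokens of each pair in $O_p$ carry the same value. Since $O_p$ is invariant, actions do not affect this condition. Fix a $p$ for which it fails. We show that each trial for $p$ rejects with probability at least $3/(10\log D)$, whatever happened earlier.

The orbit of $p$ in $V$, with $p$ removed, is small. So any token in that orbit visits $p$ within $\tau$ steps with probability at least $9/10$. Call $v'$ a *partner* of $v$ if $(v,v')\in O_p$. By transitivity, all vertices in the orbit of $p$ have the same number of partners.

*Case 1: Each has one partner.* At the start of Step 2, some pair in $O_p$ carries different values. With probability at least $9/10$, its first token visits $p$. Its second token is then at $p'$, and the model is rejected.

*Case 2: Each has at least two partners.* Consider $\tau$ steps applied to a pair $(v,v')\in O_p$. Say that the pair *stays together* if, at each of the times $0,\dots,\tau$ at which its first token is at $p$, its second is at $p'$. Call the pair *loyal* if it stays together with probability at least $2/3$.

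A vertex $v$ is the first coordinate of at most one loyal pair. Otherwise, with probability at least $1/3-1/10>0$, two such pairs would both stay together while the token from $v$ visited $p$. Two different tokens would then occupy $p'$ at once.

The loyal pairs therefore number at most $D$ and form a proper subset of $O_p$. So they form a small set. The pair that begins Step 2 at $(p,p')$ is outside this set at some time up to $\tau$ with probability at least $9/10$. From the first such time, it fails to stay together with probability at least $1/3$.

Thus, with probability at least $3/10$, there is a time $j\le2\tau$ at which the environment's token from $p$ is back at $p$, while the model's token at $p'$ came from a vertex $u'\ne p'$. Take the first such $j$. The vertex $u'$ lies in the orbit of $p'$. It is determined by the walk alone, so it is independent of the word chosen in Step 1.

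With probability at least $1/\log D$, the model's state after that word separates $u'$ from $p'$. The model then predicts different sensations at times $0$ and $j$. The environment shows the same token at both times, so the model is rejected.

In either case, all trials for $p$ pass with probability at most $\delta/4$. Adding the probability of a bad library completes the proof. □

### 5.3 The Main Theorem

**THEOREM 3.** *Let a permutation environment have $k$ basic actions, predicate set $P$, and diversity at most $D$. Given $D$ and $0<\delta\le1/2$, our procedure outputs a perfect model with probability at least $1-\delta$, in expected time*
$$O\bigl(kD^3\log^3D\,\log(2k)+k|P|D^2\log^2D\,\log(1/\delta)\bigr).$$

**PROOF.** Run the procedure of Theorem 1 and check its output, repeating until a model is accepted. Each attempt produces a perfect model with probability at least $3/5$, regardless of the past. The expected number of attempts is therefore at most $5/3$. Each attempt accepts an imperfect model with probability at most $\delta/2$, so the total error probability is at most $5\delta/6$. □

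### 5.4 Optimality

The following bound counts only basic actions, and allows the learner unlimited computation.

**THEOREM 4.** *Let $k\ge2$, let $0<\delta\le1/32$, and let $D$ be sufficiently large. Suppose a procedure infers, with error probability at most $\delta$, every permutation environment with $k$ basic actions, one predicate, and diversity at most $D$. If $2^{k-1}\ge\log D$, then on some such environment the expected number of basic actions it executes is*
$$\Omega\bigl(kD^2\min\{\log(1/\delta),\,kD\}\bigr).$$
*For smaller $k$, the same bound holds divided by $(\log\log D)^3$.*

**PROOF.** Assume first that $2^{k-1}\ge\log D$. Let $n=2^{m+1}$ be the largest power of two with $4n\le D$. We construct a random environment in which any fixed word $w$ of length at most $t$ has a reasonable chance of never making the predicate true.

*The corridor.* Choose a letter $a$ uniformly from $B$, and put $C=B\setminus\{a\}$. We define strongly connected permutation automata $G_0,\dots,G_m$. Each has two distinguished states $s$ and $e$, both fixed by every letter of $C$.

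The automaton $G_0$ has just these two states, and $a$ exchanges them. To form $G_{i+1}$, take two copies of $G_i$ and choose a uniformly random nonempty set $C_i\subseteq C$. Let the letters of $C_i$ exchange the two copies of $e$. The two copies of $s$ become the new $s$ and $e$. Then $G_m$ has $n$ states.

Call $j$ a *crossing time* for $G_i$ if a walker placed at $s$ after the first $j$ letters of $w$, and driven by the remaining letters, reaches $e$ before it is next at $s$. Remaining at $s$ for one step counts as a return. Let $N_i$ be the number of crossing times. Then $N_0$ is the number of occurrences of $a$ in $w$, so $\mathbb EN_0\le t/k$.

A walk in $G_{i+1}$ projects to a walk in $G_i$. For $j$ to be a crossing time for $G_{i+1}$, the projected walk must first return to $s$ after an odd number of applications of letters of $C_i$ at $e$. In particular, $j$ must be a crossing time for $G_i$. Given $G_i$, the parity is odd with probability at most $2^{k-2}/(2^{k-1}-1)$. Since $2^{k-1}\ge\max(m,2)$, we obtain
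$$\mathbb EN_m\le\frac tk\,2^{-m}\bigl(1-2^{1-k}\bigr)^{-m}\le\frac{8t}{kn}.$$

*The ring.* Add $n$ new states to $G_m$. Let one letter of $C$ permute $e$ and the new states in a single cycle. Let all other letters fix the new states, which creates $d=(k-1)n$ labeled loops. Call the result $G$. Its crossing times are those of $G_m$.

Start a walker at a uniformly random state of $G$. At each time it is at $s$ with probability $1/(2n)$. By Markov's inequality, with probability at least $1/2$ the number of crossing times at which it is at $s$ is at most
$$x=\frac{8t}{kn^2}.$$
In that event, cut its walk at the visits to $s$. At most $x+1$ of the pieces visit the new states.

*The environment.* Take two copies of $G$, and choose a uniformly random nonempty subset $F$ of the $d$ loops. For each loop in $F$, let its letter exchange the two copies of its state. Start the walker in the first copy. Let the predicate be true only at the second copy of $s$.

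This permutation environment is strongly connected and has one true state. It is therefore reduced, and its test classes correspond to its states. Its diversity is $4n\le D$.

If every piece of the projected walk traverses loops of $F$ an even number of times, then the predicate is never true. In the event above, this imposes at most $x+1$ homogeneous linear conditions on $F$ over $\mathrm{GF}(2)$. If $x\le d-2$, they hold with probability at least
$$(2^{d-x-1}-1)/2^d\ge2^{-x-2}.$$
So, when $x\le d-2$, the predicate stays false throughout $w$ with probability at least $2^{-x-3}$.

*The bound.* Run the procedure on the one-state environment whose predicate is false. Let $t$ be four times its expected number of actions there, which we may assume is finite. With probability at least $3/4-\delta\ge1/2$, it executes at most $t$ actions and outputs a model that always predicts false.

Each such outcome of its random choices determines a word $w$. If the predicate of our random environment stays false throughout $w$, the procedure gives the same output there and is wrong. Hence either $x>d-2$ or $\delta\ge2^{-x-4}$. It follows that
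$$t\ge\frac{kn^2}8\min\{d-2,\ \log(1/\delta)-4\}.$$
Since $n>D/8$ and $\delta\le1/32$, this is the stated bound.

*Smaller alphabets.* Let $k'=1+\lceil\log\log D\rceil$, and suppose $2\le k<k'$. Construct the random environment with $k'$ letters and diversity bound $\lfloor D/k'\rfloor$. Replace its states $q$ by pairs $(q,i)$, with $i$ taken modulo $k'$ and initially zero. The first letter of $B$ increments $i$, the second applies the $i$th of the $k'$ letters to $q$, and the rest do nothing. The predicate is true only when $i=0$ and the old predicate is true.

The new environment is strongly connected, has one true state, and has at most $D$ states. A word over $B$ induces a word over the $k'$ letters that is no longer and does not depend on the random environment. The preceding argument gives
$$t=\Omega\bigl((D^2/k')\min\{\log(1/\delta),D\}\bigr).$$
This is smaller than the first bound by a factor of $O(k'^3)$. □

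Combining Theorems 3 and 4 gives the following.

**COROLLARY 2.** *For one predicate, $k\ge2$, and $2^{-kD}\le\delta\le2^{-D}$, the optimal expected time for inferring permutation environments of diversity at most $D$ is $kD^2\log(1/\delta)$, up to a factor polylogarithmic in $kD$. The same holds for the expected number of basic actions.*

## 6. Conclusions and Open Problems

We have shown that permutation environments can be inferred in time nearly cubic in the diversity and nearly linear in the number of actions. With one predicate, the same expected time suffices for error probability $2^{-D}$, and at that error probability it is optimal up to logarithmic factors.

Several questions remain open:

- For constant $\delta$, our bounds do not match. Apart from logarithmic factors, the complexity lies between $kD^2$ and $kD^3$.
- The proof of Theorem 4 uses the fact that $D$ is only an upper bound. It does not apply to a learner that is told the exact diversity.
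- Our check treats the predicates one at a time. We do not know whether the factor $|P|$ in the second term of Theorem 3 can be removed.
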